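# The Price of Reshuffling for Adam and Adagrad

Claude

*Autonomous unpublished manuscript*

## Abstract

With independent samples, Adagrad and Adam with $\beta_2=1-1/N$ bring the average squared gradient of a smooth non-convex objective down to $\tilde O(1/\sqrt N)$ in $N$ updates. We show that this guarantee fails by a polynomial factor under random reshuffling, already in dimension two. For a dataset of size $s$ and an effective step size $\eta$, we determine the worst-case error in fixed dimension up to logarithms: it is $1/(\eta N)+\eta+\min(\eta\sqrt s,1/s)$. With the usual step size and $s\le N^{1/3}$, the error therefore decays with the number of epochs rather than the number of updates. Tuning reduces the loss from $\sqrt s$ to $s^{1/4}$, and the best rate valid for all dataset sizes is $N^{-2/5}$. The results hold for both algorithms, with any fixed heavy-ball momentum.

## 1 Introduction

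Défossez et al. (2022) gave a common analysis of Adagrad (Duchi et al., 2011) and Adam (Kingma & Ba, 2015) for smooth objectives with bounded stochastic gradients. When Adam's memory is as long as the run, both algorithms converge at the rate $O(\ln(N)/\sqrt N)$. This rate counts updates and does not involve the size $s$ of the dataset. It assumes independent samples, whereas training usually proceeds by epochs over a shuffled dataset.

When comparing their result with that of Shi et al. (2021), who do treat shuffling, Défossez et al. point out that the latter bound counts epochs and so loses a factor $\sqrt s$. One might expect a better proof to remove this factor, since reshuffling is known to help SGD.

We prove that no such proof exists, and we find the exact cost of reshuffling up to logarithms. The factor $\sqrt s$ is necessary for the step size of Défossez et al. as long as $s\le N^{1/3}$. For $s$ of order $N^{2/5}$, no step size does better than $N^{-2/5}$. The hard dataset consists of copies of two smooth functions on the plane that differ by a linear term. We complement it with a matching upper bound for arbitrary smooth components with bounded gradients.

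**Outline.** Section 2 gives the setting and Section 3 reviews earlier work. Section 4 states and discusses the theorems. The lower bound is proved in Section 5 and the upper bound in Section 6.

## 2 Setup

### 2.1 Notation

We minimize $F=\frac1s\sum_{j=1}^s f_j$ over $\mathbb R^d$ using $N\ge s\ge2$ updates. The indices $j_1,j_2,\dots$ are a concatenation of independent uniform permutations of $[s]=\{1,\dots,s\}$. Each permutation occupies one *epoch*. We write $\mathbb E_{n-1}$ for the expectation given $j_1,\dots,j_{n-1}$, and
$$g_n=\nabla f_{j_n}(x_{n-1}),\qquad G_n=\nabla F(x_{n-1}),\qquad \mathrm{Err}=\frac1N\sum_{n=1}^{N}\mathbb E\|G_n\|_2^2 .$$
A second subscript denotes a coordinate. Products of vectors are coordinate-wise.

### 2.2 Adaptive methods

Fix $0\le\beta_1<1$ and $0<\epsilon\le1$. Starting from $x_0$ and $m_0=v_0=0$, let
$$m_n=\beta_1m_{n-1}+(1-\beta_1)g_n,\quad v_n=\beta_2v_{n-1}+g_n^2,\quad W_n=\frac{\alpha_n}{\sqrt{\epsilon+v_n}},\quad x_n=x_{n-1}-W_nm_n .$$
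With $\Omega_n^2=\sum_{k=0}^{n-1}\beta_2^k$ and $\eta>0$, we consider:

- **Adagrad:** $\beta_2=1$ and $\alpha_n=\eta\sqrt N$.
- **Adam:** $1-1/N\le\beta_2<1$ and $\alpha_n=\eta\,\Omega_n$.

These are the algorithms of Défossez et al., with the factor $1-\beta_1$ moved into $m_n$. Their error criterion weights the iterates slightly differently, and agrees with $\mathrm{Err}$ within a factor $1-\beta_1$. Since $\beta_2^N\ge1/4$, we have for $n\le N$
$$\frac14\sum_{k\le n}g_{k,i}^2\le v_{n,i}\le\sum_{k\le n}g_{k,i}^2,\qquad \frac{\eta\sqrt n}2\le\eta\,\Omega_n\le\alpha_n\le\eta\sqrt N,\qquad 1\le\frac{\alpha_{n+1}}{\alpha_n}\le1+\frac1n .\tag{1}$$

### 2.3 Assumptions

We assume that, for all $j$, $x$ and $x'$,
$$F(x_0)-\inf F\le1,\qquad\|\nabla f_j(x)\|_\infty\le1,\qquad\|\nabla f_j(x)-\nabla f_j(x')\|_2\le\|x-x'\|_2 .\tag{2}$$
These imply the assumptions of Défossez et al., who require smoothness only of $F$. They also give $v_{n,i}\le\Omega_n^2$, so that
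$$W_{n,i}\ge\eta/\sqrt2 .\tag{3}$$
We denote by $\mathrm{Err}^*(\eta)$ the supremum of $\mathrm{Err}$ over all problems satisfying (2), for given $d$, $s$, $N$ and hyper-parameters.

## 3 Related work

For independent samples, Ward et al. (2019) proved the rate $O(\ln(N)/\sqrt N)$ for scalar Adagrad. Défossez et al. (2022) built on their argument to treat coordinate-wise Adagrad and Adam.

The closest results to ours are upper bounds under reshuffling. Shi et al. (2021) treat RMSProp, Wang et al. (2022) and Zhang et al. (2026) treat Adam, and Wang et al. (2023) treat a reshuffled version of Adagrad. They allow unbounded gradients and use schedules that differ from ours. Their bounds decay with the number of epochs, and they do not show that a loss in $s$ is necessary. Huang et al. (2020) obtain a faster decay for a modified full-matrix method, under a conditioning assumption. The counterexamples of Reddi et al. (2018) and Zhang et al. (2026) rely on a short second-moment memory and do not apply to Adagrad.

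For reshuffled SGD, Theorem 4 of Mishchenko et al. (2020) gives $O(s/N+s^{1/3}N^{-2/3})$ under (2) in fixed dimension, for the best iterate at the start of an epoch. This is $O(N^{-1/2})$ whenever $s\le\sqrt N$. Koloskova et al. (2024) give complementary non-convex bounds, and Liu (2026) shows that reshuffling dominates independent sampling for smooth convex problems.

Several of our tools come from elsewhere. Balanced linear perturbations appear in the lower bounds of Safran & Shamir (2020) and Rajput et al. (2020). Shifted iterates are a standard way to absorb momentum (Yang et al., 2016) and partial sums of the noise (Mishchenko et al., 2020). The principle that time-correlated noise can drive a ratchet comes from physics (Magnasco, 1993). The dyadic telescoping in Section 6 is the usual argument from the theory of Young integrals.

## 4 Main results

Define
$$q=\min\Big(\eta\sqrt s,\ \frac1s\Big),\qquad\mathcal R(\eta)=\min\Big(1,\ \frac1{\eta N}+\eta+q\Big).$$

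### 4.1 Convergence bounds

Both theorems apply to either algorithm of Section 2.2. The constants $c$, $C$ and $N_0$ are positive and depend only on $\beta_1$.

**Theorem 1 (Lower bound under reshuffling).** *Let $d\ge2$ and $N\ge N_0$, and let $s$ be even with $(\ln N)^{10}\le s\le N$. For every $\eta>0$,*
$$\mathrm{Err}^*(\eta)\ge c\,(\ln N)^{-14}\,\mathcal R(\eta).$$

**Theorem 2 (Upper bound under reshuffling).** *Let $d\ge1$, $N\ge N_0$ and $2\le s\le N$. For every $\eta>0$,*
$$\mathrm{Err}^*(\eta)\le C\big(d\ln(N/\epsilon)\big)^{C}\,\mathcal R(\eta).$$

### 4.2 Analysis of the bounds

In this discussion $d\ge2$, $\beta_1$ and $\epsilon$ are fixed, $s$ is as in Theorem 1, and $\tilde\Theta$ hides powers of $\ln N$.

**Dependency on $s$.** The first two terms of $\mathcal R$ are familiar from independent sampling, and $q$ is the cost of reshuffling. The choice $\eta=N^{-1/2}$ corresponds to Adagrad with a constant step size, and to the finite horizon Adam of Défossez et al. It gives
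$$\mathrm{Err}^*(N^{-1/2})=\tilde\Theta\Big(\frac1{\sqrt N}+\min\Big(\sqrt{\frac sN},\frac1s\Big)\Big).$$
For $s\le N^{1/3}$ this is the inverse square root of the number of epochs. At $s\asymp N^{1/3}$ it is $N^{-1/3}$.

**Origin of the slowdown.** The following picture guides the proof. Under reshuffling, a noisy coordinate oscillates with amplitude $\eta\sqrt s$, and the oscillation cancels at the end of each epoch. A second coordinate with tiny gradients is rescaled by the algorithm, so it can travel a distance $\eta s$ in the same time. We couple the two like a piston and a crank. Smoothness allows a coupling force of order $\eta s$, so each turn of the crank can raise $F$ by about $\eta^2s^{3/2}$. Descending a slope $\gamma$ lowers $F$ by $\eta s\gamma^2$ per epoch. The two effects balance at $\gamma^2=\eta\sqrt s$. The mechanism also needs the drift $\eta s\gamma$ to stay below the amplitude, which means $\gamma^2\le1/s$.

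**Scope.** The hard problem depends on $\eta$, $s$ and $N$, as is usual for worst-case bounds. The logarithmic factors and $N_0$ are large, so the result limits what can be proved rather than predicting typical training runs. We do not cover shorter second-moment memories, or $\epsilon$ growing with $N$.

### 4.3 Optimal finite horizon rate

The quantity $1/(\eta N)+\eta+q$ is the smaller of $1/(\eta N)+\eta(1+\sqrt s)$ and $1/(\eta N)+\eta+1/s$. Minimizing each over $\eta$ gives
$$\inf_{\eta>0}\mathrm{Err}^*(\eta)=\begin{cases}\tilde\Theta(s^{1/4}/\sqrt N)& s\le N^{2/5},\\ \tilde\Theta(1/s)& N^{2/5}\le s\le N^{1/2},\\ \tilde\Theta(1/\sqrt N)& s\ge N^{1/2}.\end{cases}$$
Reshuffling is thus polynomially slower than independent sampling whenever $s\asymp N^a$ with $0<a<1/2$. The worst size is $s\asymp N^{2/5}$, where the rate is $N^{-2/5}$. At that size, the guarantee for reshuffled SGD quoted in Section 3 is $N^{-8/15}$.

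## 5 Proof of the lower bound

Let $\ell=\ln N$. In this section, $c$, $C$, $O(\cdot)$ and $\asymp$ involve constants that depend only on $\beta_1$. The notation $o(\cdot)$ refers to $N\to\infty$, uniformly in all parameters other than $\beta_1$.

Every example has the form $f_j(x)=F(x)\pm\langle\nu,x\rangle$, with $s/2$ components of each sign. Thus $g_n=G_n+\xi_n\nu$ with $\xi_n=\pm1$. Unused coordinates never move, so we work in dimension one or two.

### 5.1 Technical lemmas

The walk $S_n=\sum_{k\le n}\xi_k$ vanishes at the end of every epoch. The inequalities of Hoeffding and Bernstein remain valid for sampling without replacement (Hoeffding, 1963, Theorem 4). Hence, with probability at least $1-2/N$,
$$|S_n|\le2\sqrt{\ell\min(n,s)}\qquad\text{for all }n\le N.\tag{4}$$
Set $W_0=W_1$ and
$$Z_n=S_n\nu-\frac{\beta_1}{1-\beta_1}m_n,\qquad\hat x_n=x_n+W_nZ_n .$$
The recursion for $m_n$ is equivalent to $m_n=G_n+Z_n-Z_{n-1}$. Therefore $\hat x_0=x_0$ and
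$$\hat x_n-\hat x_{n-1}=-W_nG_n+(W_n-W_{n-1})Z_{n-1}.\tag{5}$$

**Lemma 5.1 (a coordinate dominated by noise follows its drift).** *Suppose that $\nu_i>0$ and $|G_{k,i}|\le\nu_i/2$ for all $k\le n$. Then*
$$W_{n,i}\le\frac{C\eta}{\nu_i}\sqrt{\frac Nn},\qquad|W_{n,i}-W_{n-1,i}|\le\frac{CW_{n,i}}n .$$
*On the event (4), both $x_{n,i}$ and $\hat x_{n,i}$ are within $C\eta\sqrt N\ell^{3/2}$ of $x_{0,i}-\sum_{k\le n}W_{k,i}G_{k,i}$.*

*Proof.* For $k\le n$, (1) gives $v_{k,i}\asymp k\nu_i^2$. Also $|v_{k,i}-v_{k-1,i}|\le g_{k,i}^2+v_{k-1,i}/N\le C\nu_i^2$. Together with the bounds on $\alpha_n$, this proves the first two claims.

On (4) we have $|Z_{k,i}|\le C\nu_i\sqrt{k\ell}$. So $|W_{n,i}Z_{n,i}|\le C\eta\sqrt{N\ell}$, and the last term of (5) at time $k$ is at most $C\eta\sqrt{N\ell}/k$ in absolute value. Summing over $k$ concludes. ∎

The next two lemmas account for the terms $1/(\eta N)$ and $\eta$. Both use $d=1$, $\nu=1/2$ and $x_0=0$.

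**Lemma 5.2 (small steps).** *If $\eta\le\ell^{-10}$, then $\mathrm{Err}^*(\eta)\ge c\min(1,1/(\eta N))$.*

*Proof.* Let $\gamma=c_0\min(1,(\eta N)^{-1/2})$ with $c_0\le1/4$. Let $F'$ equal $-\gamma$ up to the point $1/(2\gamma)$, then increase with slope one until it reaches zero, and stay zero. This problem satisfies (2). On (4), Lemma 5.1 gives
$$\gamma x_n\le C\eta N\gamma^2+C\gamma\eta\sqrt N\ell^{3/2}\le Cc_0^2+o(1).$$
This is below $1/2$ for small $c_0$. Then $F'(x_n)=-\gamma$ for all $n\le N$. ∎

**Lemma 5.3 (large steps).** *If $\eta\ge\max(N^{-1/2},1/s)$, then $\mathrm{Err}^*(\eta)\ge c\min(1,\eta)$.*

*Proof.* Let $F'(x)$ be $x$ clipped to $[-1/4,1/4]$, which satisfies (2). Put $a_j=|F'(x_j)|$ and $k=\lceil1/(2\eta)\rceil\le\min(s/2,\sqrt N)$. We claim that, for $N/2\le n<N-k$,
$$|S_{n+k}-S_n|\le Ck\,(a_{n-1}+a_n+a_{n+k-1}+a_{n+k})+C\sum_{j=n-1}^{n+k}a_j .\tag{6}$$
In this range, (3) and Lemma 5.1 give $W_j\asymp\eta$ and $|1/W_{j+1}-1/W_j|\le C/(\eta N)\le C$.

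Suppose first that $|x_j|\le1/4$ for $n-1\le j\le n+k$, so that $a_j=|x_j|$. Then (6) follows by summation by parts from
$$\frac{\xi_j}2=\frac{m_j-\beta_1m_{j-1}}{1-\beta_1}-G_j,\qquad m_j=\frac{x_{j-1}-x_j}{W_j}.$$
Otherwise some $|x_j|$ exceeds $1/4$. Steps have length at most $C\eta$, so at least $ck$ of the $a_j$ exceed $1/8$. Then (6) holds because its left side is at most $k$.

The increment $S_{n+k}-S_n$ splits into at most two independent centered pieces, one per epoch. A piece of length $k'\le s/2$ has variance $k'(s-k')/(s-1)\ge k'/2$. Squaring (6), taking expectations and averaging over $n$ gives $k/2\le Ck^2\,\mathrm{Err}$. ∎

### 5.2 The crank

We now prove the main step.

**Proposition 5.4.** *If $s\ge\ell^{10}$, $\eta s<1$ and $\eta Nq>\ell^{14}$, then $\mathrm{Err}^*(\eta)\ge c\,q\,\ell^{-14}$.*

**Parameters.** Set
$$h=\eta\sqrt s,\quad\gamma=\frac{\sqrt q}{\ell^7},\quad\mu=\frac{q\sqrt s}{\ell^8},\quad\rho=\frac{\eta s}{\ell^3},\quad\kappa=\frac{\sqrt q}{\ell^3},\quad D=\frac q{\ell^3},$$
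$$Y=\ell\max(\mu,4h),\qquad\gamma_0=(\eta N)^{-1/2},\qquad X=\sqrt{\eta N}/8 .$$
Here $h$ is the amplitude of the piston, $\gamma$ the slope to be maintained, $\mu$ the coupling force and $\rho$ the radius of the crank. The hypotheses give $\eta\le q=\min(h,1/s)$, $X\to\infty$, and
$$\gamma_0\le\gamma,\quad\mu\le\frac\gamma\ell,\quad\mu\le\frac\rho{\ell^5},\quad h\le\frac\rho{\ell^2},\quad Y\le\rho\le\frac1{\ell^3},\quad s^2\le N,\quad ND^2\ge1 .$$
We will also use the identities $\mu h/\rho=D\ell^{-2}$, $\kappa\gamma=D\ell^{-7}$ and $\kappa^2=D\ell^{-3}$.

**The problem.** Write $x=(z,u)$, $y=z-\kappa u$ and $\phi=u/\rho$. Fix a smooth $\omega:\mathbb R\to[0,1]$ equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. Define
$$\psi(y)=\max\Big(\gamma-\tfrac14(|y|-3Y)_+,\ \gamma_0\mathbf 1_{y<0}\Big),$$
$$F(z,u)=-\int_0^y\psi(t)\,dt+\mu\,\omega(y/Y)\Big(y\sin\phi+\frac h2\sin2\phi\Big).$$
Take $\nu=(1/2,D)$ and $x_0=(-X,0)$. The gentle slope $\gamma_0$ delays the arrival at $y\approx0$ until the early, large steps of Adagrad are over.

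The function $\psi$ is $\frac14$-Lipschitz. In the variables $(y,u)$, the second derivatives of the second term of $F$ are $O(\mu/Y+\mu/\rho+\mu Y/\rho^2)=o(1)$. As $\kappa=o(1)$, $\nabla F$ is $1$-Lipschitz. Moreover, $F(x_0)-\inf F\le X\gamma_0+o(1)\le1$.

Let $P=-\partial_zF$. It equals $\psi(y)$ for $|y|\ge2Y$, and $\psi(y)+O(\mu)$ otherwise. Hence
$$0\le P\le2\gamma,\qquad P\ge\gamma/2\ \text{ if }|y|\le3Y,\qquad P\ge\gamma_0\ \text{ if }y\le-2Y.\tag{7}$$
The other partial derivative is
$$\partial_uF=\kappa P-\frac D{\ell^2}T,\qquad T=-\omega(y/Y)\Big(\frac yh\cos\phi+\cos2\phi\Big).\tag{8}$$
We have $|T|\le3Y/h\le3\sqrt s\,\ell^{-3}$, so $|\partial_uF|\le CD\sqrt s\,\ell^{-5}=o(1)$. All of (2) therefore holds.

We write $y_n,\phi_n,P_n,T_n$ for the values at $x_n$, and $\hat y_n=\hat z_n-\kappa\hat u_n$. From now on we work on the event (4). It implies $|Z_{n,i}|\le C\nu_i\sqrt{s\ell}$ for $i=1,2$.

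**The first iterations.** As long as $y\le-X/2$, the gradient is $(-\gamma_0,\kappa\gamma_0)$ and Lemma 5.1 applies to both coordinates. It shows that $y_n$ and $\hat y_n$ differ from $-X$ by at most
$$C\eta\gamma_0\sqrt{Nn}\,(1+\kappa^2/D)+C\eta\sqrt N\ell^{3/2}\le CX\big(\sqrt{n/N}+o(1)\big).$$
Choose a small constant $c_1\le1/10$ and let $n_0=s\lfloor c_1N/s\rfloor$. By induction, $y_n$ and $\hat y_n$ lie in $[-5X/4,-3X/4]$ for all $n\le n_0$.

**Windows and good epochs.** Cut the time from $n_0$ to $N$ into consecutive *windows* $[a,b]$ of $\lceil\ell^2\rceil$ epochs, discarding an incomplete last one. Call an epoch *good* if $S_n\le-12\sqrt s$ throughout its second fifth and $S_n\ge12\sqrt s$ throughout its fourth fifth.

Over one epoch, $S/\sqrt s$ converges in law to a Brownian bridge as $s\to\infty$ (Billingsley, 1968, Theorem 24.1). The bridge visits any uniform neighborhood of a continuous path from $0$ to $0$ with positive probability. So for large $s$, an epoch is good with probability at least an absolute constant $p>0$. Epochs are independent. With probability at least $1-Ne^{-p\ell^2/8}$, every window thus contains at least $p\ell^2/2$ good epochs. We work on this event too. The rest of the argument is deterministic.

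**Motion within a window.** Call a window $[a,b]$ *regular* if $\sum_{k\le a}G_{k,2}^2\le ND^2/\ell$. The window itself adds at most $Cs^2D^2\ell^{-8}\le ND^2/\ell$ to this sum. By (1) and the triangle inequality in $\ell_2$, we get $v_{n,2}\asymp ND^2\ge\epsilon$ on a regular window, so $W_{n,2}\asymp\eta/D$. The total variation of $v_{n,2}$ on the window is $O(ND^2)$ and $\alpha_n$ is monotone. The total variation of $W_{n,2}$ is therefore $O(\eta/D)$.

Now sum the second coordinate of (5), use (8), and divide by $\rho$. The terms involving $Z$, including $\hat u-u$, contribute $O(h\sqrt\ell/\rho)=O(\ell^{-3/2})$. The term $\kappa P$ contributes $O(s\ell^2\eta\ell^{-7}/\rho)=O(\ell^{-2})$. Thus, for $a\le k\le n\le b$,
$$\phi_n-\phi_k=\sum_{j=k}^{n-1}w_jT_j+O(\ell^{-3/2}),\qquad w_j=\frac{W_{j+1,2}D}{\ell^2\rho}\asymp\frac\ell s .\tag{9}$$
Each single term $w_jT_j$ is $O(\ell^{-2})$.

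Lemma 5.1 always applies to the first coordinate. For $n>n_0$ it gives $W_{n,1}\asymp\eta$ and
$$\hat z_n-\hat z_{n-1}=W_{n,1}P_{n-1}+O(h\sqrt\ell/N)=W_{n,1}P_{n-1}+o(\eta\gamma_0).\tag{10}$$
Let $B=\eta s\gamma\ell^2$, the scale of the drift over a window. Then $B\le h\ell^{-5}$ and $\kappa\rho=B/\ell$. On a regular window we obtain
$$\hat y_n-\hat y_a=(\hat z_n-\hat z_a)-\frac B\ell\big(\phi_n-\phi_a+o(1)\big),\qquad|\hat z_n-\hat z_a|\le CB,\tag{11}$$
$$y_n-\hat y_n=-\tfrac12W_{n,1}S_n+o(h)=O(h\sqrt\ell).\tag{12}$$

**Lemma 5.5 (the crank keeps the iterates on the slope).** *Let $[a,b]$ be a regular window with $\hat y_a\le h$.*

1. *We have $\hat y_n\le\hat y_a+CB$ on the window.*
2. *If $\hat y_a\ge-5Y/2$, then $\hat y_n\ge\hat y_a-h$ on the window.*
3. *If $-5Y/2\le\hat y_a\le-h\ell$, then $\hat y_b\ge\hat y_a+cB$.*
4. *If $\hat y_a\ge0$, then $\hat y_b\le\hat y_a$.*

*Proof.* We use a barrier principle. Let $J$ be an interval of length $1/\ell$, and suppose that $T_j\ge0$ whenever $\phi_j\in J$. Then $\phi$ cannot cross $J$ downwards during the window. Indeed, between the last time above $J$ and the first time below it, (9) allows a decrease of only $O(\ell^{-3/2})$. In the same way, $T\le0$ on $J$ forbids upward crossings.

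*Claim 1.* Suppose that $\hat y_j\le2h$ for $a\le j<n$. Then $y_j\le Ch\sqrt\ell$ by (12). On $[\pi/2-1/\ell,\pi/2]+2\pi\mathbb Z$ we have $0\le\cos\phi\le1/\ell$ and $\cos2\phi\le-1/2$, so $T_j\ge0$ there. The barrier principle gives $\phi_n\ge\phi_a-7$. By (11), $\hat y_n\le\hat y_a+CB\le2h$, which closes the induction.

*Claims 2 and 3 when $\hat y_a\le-h\ell$.* Claim 1 and (12) give $y_n\le0$ on the window. Hence $T\le0$ on $[\pi,\pi+1/\ell]+2\pi\mathbb Z$, and $\phi_n\le\phi_a+7$. By (11), $\hat y_n\ge\hat y_a-CB$, which proves claim 2 and shows that $|y_n|\le3Y$. Now (7) and (10) give $\hat z_b-\hat z_a\ge cB$. Claim 3 follows from (11).

*Claim 2 when $\hat y_a>-h\ell$.* As long as the claim holds, $|T_j|\le2\ell$. Then (9) gives $\phi_n-\phi_a\le C\ell^4$, and (11) gives $\hat y_n\ge\hat y_a-CB\ell^3\ge\hat y_a-h$. This closes the induction.

*Claim 4.* Claims 1 and 2 give $|\hat y_n|\le2h$. Hence $|y_n|\le Ch\sqrt\ell\le Y$ and $\omega=1$ on the window. Let $\theta_k=\pi/2+k\pi$. On each interval $[\theta_k-1/\ell,\theta_k]$ we have $T\ge1/2$. So once $\phi$ has reached $\theta_k$, it stays above $\theta_k-1/\ell$. Furthermore, if $|y|\ge2h$ and $y\cos\phi\le0$, then
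$$T\ge2|\cos\phi|+1-2\cos^2\phi\ge1 .$$

Suppose that $\phi$ has reached $\theta_k$, with $k$ even, by the start of a good epoch. During the second fifth of that epoch, (3) and (12) give $y_n-\hat y_n\ge4h$, so $y_n\ge2h$. Thus $T\ge1/2$ on all of $[\theta_k-1/\ell,\theta_{k+1}]$. If $\phi$ stayed in this interval, (9) would make it grow by $c\ell$, which is impossible. So $\phi$ reaches $\theta_{k+1}$. During the fourth fifth we have $y_n\le-2h$, and the same argument takes $\phi$ to $\theta_{k+2}$.

Each good epoch thus gains a full turn, and $\phi_b-\phi_a\ge\pi p\ell^2-7$. By (11), $\hat y_b-\hat y_a\le CB-c\ell B<0$. ∎

*Proof of Proposition 5.4.* The first window is regular. We describe the trajectory for as long as the windows are regular, and then check that regularity propagates. There are three phases.

*Approach.* While windows start with $\hat y_a<-5Y/2$, claim 1 and (12) give $y_n\le-2Y$. So $T_n=0$ and Lemma 5.1 still applies to both coordinates. By (3), (5) and (7), each step increases $\hat y$ by
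$$P_{n-1}(W_{n,1}+\kappa^2W_{n,2})+O(h\sqrt\ell/N)\ge\eta\gamma_0/2 .$$
The distance to cover is at most $5X/4=\frac5{32}\eta\gamma_0N$. This phase therefore ends before time $n_0+5N/16<N/2$.

*Transit.* Next, windows start in $[-5Y/2,-h\ell)$. By claim 3 there are at most $CY/B$ consecutive such windows, that is, at most $CY/(\eta\gamma)$ steps.

*Capture.* By claims 1 to 4, every later window starts in $[-h\ell-h,h]$.

Outside the transit phase we have $|T_n|\le C\ell$, so (8) gives $G_{n+1,2}^2\le CD^2\ell^{-2}$. The same holds during transit if $Y=4h\ell$. If instead $Y=\mu\ell$, the whole transit contributes at most
$$\frac{CY}{\eta\gamma}\cdot\frac{D^2Y^2}{\ell^4h^2}\le\frac{CD^2}{\ell^4}\cdot\frac{\sqrt q\,s^{3/2}}\eta\le\frac{CD^2}{\ell^4\,\eta q}\le\frac{CND^2}{\ell^4}$$
to $\sum_nG_{n,2}^2$. Here we used $q\le h$, then $qs\le1$, then $\eta Nq\ge1$. At the end of any run of regular windows, the sum is thus $O(ND^2\ell^{-2})$, and the next window is regular. By induction all windows are regular.

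For $N/2\le n\le3N/4$, claims 1 and 2 and (12) now give $|y_n|\le3Y$. By (7), $\|\nabla F(x_n)\|_2\ge\gamma/2$ at all these times. This holds with probability $1-o(1)$, so $\mathrm{Err}\ge c\gamma^2=cq\ell^{-14}$. ∎

### 5.3 Proof of Theorem 1

If $\eta\ge\max(N^{-1/2},1/s)$, then $\mathcal R(\eta)\le3\min(1,\eta)$ and Lemma 5.3 concludes.

Otherwise $\eta\le\ell^{-10}$ and $\eta\le\max(1/(\eta N),q)$. If $\eta Nq\le\ell^{14}$, Lemma 5.2 concludes.

In the remaining case we have $\mathcal R(\eta)\le3q$. We also have $\eta<1/s$, because $\eta<N^{-1/2}$ implies $\eta<1/(\eta N)<q\le1/s$. Proposition 5.4 then applies. ∎

## 6 Proof of the upper bound

In this section, $\lesssim$ hides factors $C(d\ln(N/\epsilon))^C$. Since $\mathrm{Err}\le d$, we may assume $\eta\le1$. For a scalar sequence $a$ and a finite set $I$, we write $\|a\|_I^2=\sum_{n\in I}a_n^2$, $\mathrm{av}_Ia$ for its mean, and $\mathrm{rms}_Ia=\|a\|_I/\sqrt{|I|}$.

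We mostly work with one coordinate $i$ and drop its index. Let $V_n=\epsilon+\sum_{k\le n}g_k^2$. Lemma 5.2 of Défossez et al. gives $\sum_{n\le N}g_n^2/V_n\le\ln(1+N/\epsilon)$. By Jensen's inequality and the monotonicity of $V_n$, the sum $\sum_{n\le N}m_n^2/V_n$ obeys the same bound. Let $\delta_n=\|x_n-x_{n-1}\|_2$ be the length of the full step. By (1), there is a deterministic $\Gamma$ such that
$$\|\delta\|_{[N]}\le\Gamma\lesssim\eta\sqrt N .\tag{13}$$

### 6.1 Technical lemmas

**Lemma 6.1 (self-normalized sampling bound).** *Let $a\in\mathbb R^A$, let $S$ be a uniform subset of $A$ of size $r$, and let $t\ge1$. With probability at least $1-4e^{-t}$,*
$$|\mathrm{av}_Sa-\mathrm{av}_Aa|\le Ct\,(\mathrm{rms}_Sa+\mathrm{rms}_Aa)/\sqrt r .$$

*Proof.* Let $\sigma=\mathrm{rms}_Aa$ and $a'=a\,\mathbf 1\{|a|\le\sigma\sqrt r\}$. Bernstein's inequality gives $|\mathrm{av}_Sa'-\mathrm{av}_Aa'|\le Ct\sigma/\sqrt r$. The number of indices in $S$ where $a\ne a'$ has mean at most one, so Bernstein's inequality bounds it by $Ct$. Each of these bounds fails with probability at most $2e^{-t}$. Cauchy–Schwarz now gives $\mathrm{av}_S|a-a'|\le\sqrt{Ct/r}\,\mathrm{rms}_Sa$. Finally, $\mathrm{av}_A|a-a'|\le\sigma/\sqrt r$. ∎

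The next lemma replaces unbiasedness. Its error term scales with the observed gradients, which will let us divide by $\sqrt{\epsilon+v_n}$.

**Lemma 6.2 (shuffled gradients give descent on every interval).** *There is a deterministic $M\lesssim1+\Gamma+\min(\sqrt s\,\Gamma,\sqrt N/s)$ such that, with probability at least $1-1/N$, every coordinate and every interval $I\subset[N]$ satisfy*
$$\mathcal D(I):=\tfrac12\|G\|_I^2-\sum_{n\in I}G_ng_n\le M^2+M\|g\|_I .$$

*Proof.* **Reduction to a grid.** The iterates stay in $x_0+[-2N^{3/2},2N^{3/2}]^d$. Round them to a $1/N$-net $\mathcal X$ of this cube, with $\ln|\mathcal X|\lesssim1$. This changes $\mathcal D(I)$, $\|g\|_I$ and $\Gamma$ by $O(1)$. The argument below uses only (2), (13) and the fact that $x_n$ is determined by $j_1,\dots,j_n$. We may therefore assume that $x_n\in\mathcal X$.

Let $H_n(x)=\nabla_if_{j_n}(x)$. Consider the sequences $H(x)$, $H(x)-H(x')$ and $\mathbf 1\{|H(x)|>t\}$, for $x,x'\in\mathcal X$ and powers of two $t\in[1/(2N),1]$. Let $S\subset A$ be time intervals within one of the first $\lceil N/s\rceil$ epochs. Given the set of samples used during $A$, those used during $S$ form a uniform subset. By Lemma 6.1 and a union bound, all these sequences and intervals satisfy
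$$|\mathrm{av}_Sa-\mathrm{av}_Aa|\lesssim(\mathrm{rms}_Sa+\mathrm{rms}_Aa)/\sqrt{|S|}\tag{14}$$
with probability at least $1-1/(2N)$.

We will also apply Markov's inequality to $O(dN^4)$ nonnegative variables of mean at most one. With probability at least $1-1/(2N)$, all their logarithms are at most some $\lambda\lesssim1$. We work on both events.

**Bias and martingale.** Let $A_n$ be the interval from $n$ to the end of its epoch, and $r_n=|A_n|$. Define
$$b_n=\mathbb E_{n-1}g_n-G_n,\qquad\sigma_n^2=\mathbb E_{n-1}g_n^2,\qquad\bar\sigma_n^2=\frac1s\sum_{j=1}^s\nabla_if_j(x_{n-1})^2 .$$
These conditional expectations are averages over $A_n$, so (14) gives
$$b_n^2\lesssim(\sigma_n^2+\bar\sigma_n^2)/r_n .\tag{15}$$
By Hoeffding's lemma, $\exp\sum_{n\in I}\big(-\frac12G_n(g_n-\mathbb E_{n-1}g_n)-\frac18G_n^2\big)$ has mean at most one. Combined with $G_nb_n\ge-G_n^2/4-b_n^2$, this yields
$$\mathcal D(I)\le\|b\|_I^2+2\lambda .\tag{16}$$
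In particular, $\mathcal D(I)\lesssim1$ when $I$ lies within one epoch. Since $\mathcal D$ is additive, it remains to treat intervals $I$ made of whole epochs. We prove two bounds for them.

**First bound: $\mathcal D(I)\lesssim s\Gamma^2+\sqrt s\,\Gamma\|g\|_I$.** Take one epoch $E$. Split it recursively down to single points, cutting each interval $J$ into a left half $J'$ and a right half $J''$ whose sizes differ by at most one. For each $J$ that is cut, let $e_J$ be a unit vector supported on $J$, constant on each half, with sum zero. Together with the constant unit vector $e_0$, these form an orthonormal basis of $\mathbb R^E$.

Put $x_J=x_{\min J-1}$, $L_J=\sum_{n\in J}\delta_n$ and $\zeta_n(x)=H_n(x)-\nabla_iF(x)$. Following the splits from $J$ down to a point $n\in J$ gives
$$g_n-G_n=\zeta_n(x_J)+\sum_{K\subset J}\mathbf 1_{n\in K''}\big(\zeta_n(x_{K''})-\zeta_n(x_K)\big),$$
where $K$ ranges over the intervals that are cut. By (14) and smoothness, the term indexed by $K$ has a sum over $n$ of size $\lesssim\sqrt{|K|}L_K$. At each depth, the $L_K$ add up to at most $L_J$. The vector $e_J$ is constant on each $K''$, with entries $O(|J|^{-1/2})$. So the sum over $K$ has an inner product with $e_J$ of size $\lesssim L_J$. The same holds for $e_0$ when $J=E$.

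By (14) with $A=J$, we also have $|\langle\zeta(x_J),e_J\rangle|\lesssim\mathrm{rms}_JH(x_J)\le\mathrm{rms}_Jg+L_J$. Moreover, $\langle\zeta(x_E),e_0\rangle=0$. Hence
$$|\langle g-G,e_J\rangle|\lesssim\frac{\|g\|_J}{\sqrt{|J|}}+L_J,\qquad|\langle g-G,e_0\rangle|\lesssim L_E .$$
Smoothness gives $|\langle G,e_J\rangle|\le\sqrt{|J|}L_J$. Expand $\mathcal D(E)=-\frac12\|G\|_E^2-\langle G,g-G\rangle$ in the basis, and complete the square to absorb the terms $|\langle G,e_J\rangle|L_J$ and $|\langle G,e_0\rangle|L_E$. We obtain
$$\mathcal D(E)\lesssim\sum_J\big(L_J^2+L_J\|g\|_J\big)\lesssim s\|\delta\|_E^2+\sqrt s\,\|\delta\|_E\|g\|_E .$$
The last step uses $L_J\le\sqrt s\,\|\delta\|_J$ and Cauchy–Schwarz at each depth. Summing over the epochs of $I$ gives the first bound.

**Second bound: $\mathcal D(I)\lesssim M_0^2+M_0\|g\|_I$, where $M_0=1+\Gamma+\sqrt N/s$.** By (15) and (16), it suffices to bound $\sum_I\bar\sigma_n^2/r_n$ and $\sum_I\sigma_n^2/r_n$. Note that $\|g\|_I^2/s\le M_0\|g\|_I$.

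We start with $\bar\sigma$. Fix $n$ in an epoch $E$, and a threshold $t$ as above. Let $p_t$ be the fraction of $j\in[s]$ with $|\nabla_if_j(x_{n-1})|>t$. Choose an interval $J\subset E$ containing $n$, of size
$$w=\min\big(s,\lceil t^2/(4\|\delta\|_E^2)\rceil\big).$$
For $k\in J$ we have $\|x_{k-1}-x_{n-1}\|_2\le\sqrt{w-1}\,\|\delta\|_E\le t/2$. So $|H_k(x_{n-1})|>t$ implies $|g_k|>t/2$. The fraction $p'$ of such $k$ in $J$ is thus at most $\min(1,4\|g\|_E^2/(t^2w))$. Applying (14) to the indicator sequence gives $p_t\lesssim p'+1/w$. Since $1/w\le1/s+4\|\delta\|_E^2/t^2$ and $\min(t^2,a^2/t^2)\le a$ for $a\ge0$, we find
$$t^2p_t\lesssim\frac{1+\|g\|_E^2}s+\|\delta\|_E\|g\|_E+\|\delta\|_E^2 .$$
The same bound holds for $\bar\sigma_n^2\le N^{-2}+4\sum_tt^2p_t$. Each epoch has $\sum_n1/r_n\lesssim1$, and $I$ contains at most $N/s$ epochs. Therefore $\sum_I\bar\sigma_n^2/r_n\lesssim M_0^2+M_0\|g\|_I$.

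We turn to $\sigma$. For $n$ and $n+1$ in the same epoch, let $\hat\sigma=\mathrm{rms}_{A_{n+1}}H(x_{n-1})$. Removing a uniform element from a set preserves its average in expectation, so $\mathbb E_{n-1}\hat\sigma^2=\sigma_n^2$. Smoothness gives $\sigma_{n+1}\le\hat\sigma+\delta_n$, and hence $\sigma_{n+1}^2\le\hat\sigma^2+2\sigma_{n+1}\delta_n$. It follows that
$$Q_n=\frac{1+\sigma_{n+1}^2}{1+\sigma_n^2}\,e^{-2\sigma_{n+1}\delta_n}\qquad\text{satisfies}\qquad\mathbb E_{n-1}Q_n\le1 .$$
Let $\Sigma_k$ be the sum of $\sigma_n^2$ over those $n\in I$ that occupy position $k$ in their epoch. For $k\le k'$, multiply the $Q_n$ at positions $k,\dots,k'-1$ of all epochs of $I$. The product has mean at most one, so
$$\tfrac12\Sigma_{k'}\le\Sigma_k+2\Gamma\|\sigma\|_I+\lambda .$$
For $k'\ge s/2$, average this inequality over $k\le k'$. For earlier positions, use $r_n\ge s/2$. Together these give
$$\sum_{n\in I}\sigma_n^2/r_n\lesssim\|\sigma\|_I^2/s+\Gamma\|\sigma\|_I+1 .$$
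Finally, $\mathbb E_{n-1}e^{-g_n^2}\le1-\sigma_n^2/2\le e^{-\sigma_n^2/2}$. So $\exp(\frac12\|\sigma\|_I^2-\|g\|_I^2)$ has mean at most one, and $\|\sigma\|_I^2\le2\|g\|_I^2+2\lambda$. This proves the second bound. Choosing the better of the two bounds proves the lemma. ∎

### 6.2 Proof of Theorem 2

We work on the event of Lemma 6.2. Every interval satisfies $\sum_IG_ng_n\ge-2M\|g\|_I$. This follows from the lemma if $\|G\|_I^2\ge2M^2$, and from Cauchy–Schwarz otherwise.

**Momentum.** With $I_k=(I-k)\cap[N]$, we have
$$\sum_{n\in I}G_nm_n=(1-\beta_1)\sum_{k\ge0}\beta_1^k\sum_{n\in I_k}G_{n+k}\,g_n .$$
By smoothness, the sequence $(G_{n+k}-G_n)_{n\in I_k}$ has norm at most $k\Gamma$. Setting $M'=2M+\Gamma/(1-\beta_1)$, we get
$$\sum_{n\in I}G_nm_n\ge-M'\sqrt{V_{\max I}} .\tag{17}$$
For $I=[N]$, we use Lemma 6.2 itself on the term $k=0$. This adds $(1-\beta_1)(\frac12\|G\|_{[N]}^2-M^2)$ to the right side of (17).

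**Adaptive step sizes.** Write
$$\sum_{n\le N}W_nG_nm_n=\int_0^\infty\sum_{n:\,W_n>t}G_nm_n\,dt,$$
and apply (17) to each maximal interval of $\{n\in[N]:W_n>t\}$. For $t\le\eta/2$, this set is all of $[N]$ by (3). With the convention $W_{N+1}=0$, time $n$ ends a maximal interval for a set of $t$ of measure $(W_n-W_{n+1})_+$. Hence
$$\sum_{n\le N}W_nG_nm_n\ge\frac{\eta(1-\beta_1)}2\Big(\frac12\|G\|_{[N]}^2-M^2\Big)-M'\sum_{n\le N}(W_n-W_{n+1})_+\sqrt{V_n}.$$
By (1), $W_n\sqrt{V_n}\le2\eta\sqrt N$. For $n<N$, we also have $1-W_{n+1}/W_n\le g_{n+1}^2/(\epsilon+v_{n+1})\le4g_{n+1}^2/V_{n+1}$. The last sum is therefore $\lesssim\eta\sqrt N$.

**Summing over coordinates.** Smoothness and (2) give $\sum_i\sum_{n\le N}W_{n,i}G_{n,i}m_{n,i}\le1+\Gamma^2/2$. We divide by $\eta N$ and use (13) to obtain
$$\frac1N\sum_{n\le N}\|\nabla F(x_{n-1})\|_2^2\lesssim\frac1{\eta N}+\eta+\frac{M'}{\sqrt N}+\frac{M^2}N .$$
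Now $M'/\sqrt N\lesssim N^{-1/2}+\eta+q$. The right side is at most $3$, so the same bound holds for $M^2/N$. The failure event of Lemma 6.2 adds at most $d/N$ to the expectation. Since $N^{-1/2}\le1/(\eta N)+\eta$ and $\mathrm{Err}\le d$, the theorem follows. ∎

## 7 Conclusion

The $\tilde O(1/\sqrt N)$ guarantee for Adagrad and long-memory Adam does not extend to random reshuffling. In fixed dimension, the missing term is $\min(\eta\sqrt s,1/s)$ up to logarithms, and the best rate over all dataset sizes is $N^{-2/5}$. Our bounds are not tight in $d$, and they treat $\beta_1$ as a constant. Momentum that averages over many epochs would damp the oscillation on which our example relies. We do not know whether it restores the rate of independent sampling.
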